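\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{restatethm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}

\title{Ranking without Normalizing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many ranking models are built by breaking a ranking into choices and multiplying the probabilities of those choices. Such models are easy to fit when the product needs no normalization. Ragain and Ugander proved that, for a prime number $n$ of alternatives, {\it repeated selection} is the only label-invariant construction with this property, up to reordering positions, and they conjectured the same for all $n$. In this work we prove their conjecture in a sharp quantitative form. For every $n$, and for complete rankings, top-$k$ rankings and rankings with ties alike, repeated selection is forced as soon as the normalization constant has infimum above $3/4$ and supremum below $n/(n-1)$ over multinomial logit models alone. Both thresholds are optimal. We then ask only that the constant not depend on the choice model. For top-$k$ rankings with $k\le n-2$ in which every ranked alternative is chosen, this still forces repeated selection. For complete rankings in which all alternatives but one are chosen exactly once, new solutions appear, and we classify them as a recursive family that we call {\it nested selection}.
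\end{abstract}

\section{Introduction}

The Plackett-Luce model \citep{luce,plackett} treats a ranking of $n$ alternatives as a series of choices, each made from the alternatives not yet ranked. \citet{ru} placed this construction, repeated selection, in a general framework. A {\it choice representation} $c$ turns a ranking $\sigma$ into a set of choices $(i,S)$, and together with a choice model $p$ it defines the distribution
\begin{equation}
P_{c,p}(\sigma)=\frac{1}{Z(p,c)}\prod_{(i,S)\in c(\sigma)}p(i,S),
\qquad
Z(p,c)=\sum_{\sigma}\prod_{(i,S)\in c(\sigma)}p(i,S).
\label{eq:model}
\end{equation}
The sum $Z(p,c)$ has $n!$ terms and stands in the way of likelihood-based inference. For repeated selection it equals $1$, in whatever order the positions are filled. Ragain and Ugander proved the converse for prime $n$: no other label-invariant representation has $Z(p,c)=1$ for all $p$ (their Theorem~2). They conjectured that primality is unnecessary (their Conjecture~1), and suggested that converses should also hold for top-$k$ rankings. In this work we answer both questions, and go on to representations whose normalization is constant but need not be $1$.

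\xhdr{Unit normalization}
Theorem~\ref{thm:unit} proves the conjecture and strengthens it in three ways. First, the hypothesis is needed only on the multinomial logit (MNL) family, which has $n-1$ free parameters, or on any other one location family of random utility models. Second, it is enough that
\[
\tfrac34<\inf_p Z(p,c)\le\sup_p Z(p,c)<\tfrac{n}{n-1}
\]
over that family. For MNL and every $n\ge3$, neither strict inequality can be made weak (Proposition~\ref{prop:sharp}). Third, the rankings may have any fixed pattern of ties, and the theorem shows that only complete and top-$k$ rankings admit a label-invariant representation with unit normalization. The family of models does matter: the statement fails for the Mallows family (Proposition~\ref{prop:mallows}).

\xhdr{Constant normalization}
To maximize a likelihood, one needs only that $Z(p,c)$ be independent of $p$. Theorem~\ref{thm:topk} shows that for top-$k$ rankings with $k\le n-2$ this weaker property already characterizes repeated selection, provided every ranked alternative is chosen at least once.

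Complete rankings behave differently. With four alternatives we may split them into two pairs, choose one from each pair, and then choose between the two that remain. This representation has $Z(p,c)=3$ for every $p$. Theorem~\ref{thm:nested} finds all such examples among representations that, like repeated selection, choose every alternative but one exactly once. They are generated by two operations: choosing from the whole set, and running identical groups whose leftover alternatives advance to a further stage.

\xhdr{Related Work}
The closest work is that of \citet{ru}, and to our knowledge their conjecture has remained open. We follow their strategy of evaluating $Z$ at special choice models; they used the deterministic model, the uniform model, and a model with one dominant alternative. The follow-up paper of \citet{sru} develops estimation guarantees under repeated selection. Work on rank breaking \citep{apx,khetan} asks which broken-up versions of a ranking give consistent estimators when the data come from a fixed random utility model. In \eqref{eq:model}, by contrast, the representation defines the distribution of the data.

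When all choice sets are pairs, constant normalization means that a certain digraph has the same number of copies in every tournament. \citet{zz}, proving a conjecture of Fox, Huang and Lee, showed that these {\it impartial} digraphs are the disjoint unions of trees built by repeatedly joining two identical rooted copies with an edge between the roots. Our grouping operation extends that construction, and Lemma~\ref{lem:sym} adapts their idea of reading a symmetry off a top-degree coefficient. Their reduction to forests counts powers of $2$, which does not suffice for choice sets of mixed sizes. We use instead the interpretation of reciprocal products of linear forms as Laplace transforms of cones, which \citet{bflr} applied to sums over linear extensions. Neither their theorems nor those of Zhao and Zhou are used in our proofs.

\section{Choice representations and templates}

We begin with the framework of \citet{ru}, and then extend it to ties. Let $U=[n]$ be the set of alternatives and $V=[n]$ the set of positions, with $n\ge2$. A {\it ranking} is a bijection $\sigma:U\to V$, and we usually work with $\phi=\sigma^{-1}$. A {\it choice} is a pair $(i,S)$ with $i\in S$ and $|S|\ge2$; we call $i$ its {\it head}. A {\it choice model} $p$ specifies a distribution $p(\cdot,S)$ on each nonempty $S\subseteq U$. The {\it weight} of a set $\alpha$ of choices is $w_p(\alpha)=\prod_{(i,S)\in\alpha}p(i,S)$, and bijections act on sets of choices by $\phi\alpha=\{(\phi(i),\phi(S)):(i,S)\in\alpha\}$.

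\subsection{Label-invariance}

\begin{definition}
A {\bf choice representation} $c$ assigns a nonempty set of choices to each ranking. It is {\bf label-invariant} if $c(\sigma\pi)=\pi^{-1}c(\sigma)$ for all permutations $\sigma,\pi$. Its {\bf template} is then $H=c(\mathrm{id})$, viewed as a set of choices among positions.
\end{definition}

A label-invariant representation is determined by its template, since $c(\sigma)=\phi H$. We write
\[
Z_H(p)=\sum_{\phi}w_p(\phi H),
\]
where the sum is over all bijections $\phi:V\to U$. Given a set of choices, we draw an {\it arc} $i\to j$ whenever it contains some $(i,S)$ with $j\in S-i$. The words acyclic, path, source and sink refer to these arcs. A {\it linear extension} is an ordering in which all arcs point forward.

\subsection{Ties and top-$k$ rankings}

A {\it format} is a partition $\Lambda$ of $V$ into classes of tied positions. Let $G_\Lambda$ be the group of permutations that preserve each class. A ranking in format $\Lambda$ records only the class of each alternative, so it is a coset $\phi G_\Lambda$. The label-invariant representations of such rankings correspond to the templates that are invariant under $G_\Lambda$. Summing over rankings in the format gives
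\[
Z(p,c)=Z_H(p)/|G_\Lambda|.
\]
The top-$k$ format has classes $\{1\},\dots,\{k\}$ and $\{k+1,\dots,n\}$. Complete rankings are the case $k=n-1$.

\begin{definition}
A label-invariant representation is a {\bf permuted repeated selection} if, after renumbering the positions, its format is top-$k$ for some $k\in[n-1]$ and its template is
\[
RS_k=\{(i,\{i,\dots,n\}):1\le i\le k\}.
\]
\end{definition}

For complete rankings these are the maps $\sigma\mapsto RS(\tau\sigma)$, where $RS$ is repeated selection and $\tau$ is fixed.\footnote{\citet{ru} write $RS(\sigma\tau)$ for this family. We put $\tau$ on the left because it acts on positions.} Reversing the positions gives repeated elimination.

\section{Unit normalization}

In this section we prove the conjecture, show that our thresholds are optimal, and discuss the Mallows family and repeated elimination.

A {\it location family} is specified by an atomless distribution on $\R$. Its members are indexed by $\mu\in\R^U$ and choose the $i\in S$ that maximizes $\mu_i+\varepsilon_i$, where the $\varepsilon_i$ are independent draws from that distribution. Gaussian noise gives the Thurstone family. Gumbel noise gives the MNL family, $p_\gamma(i,S)=\gamma_i/\gamma(S)$, where $\gamma_i>0$ and $\gamma(S)=\sum_{j\in S}\gamma_j$.

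\begin{theorem}
\label{thm:unit}
Let $n\ge2$, let $c$ be a label-invariant representation of rankings in any format, and let $\mathcal M$ be a location family. The following are equivalent.
\begin{enumerate}
\item[(i)] $\inf_{p\in\mathcal M}Z(p,c)>3/4$ and $\sup_{p\in\mathcal M}Z(p,c)<n/(n-1)$.
\item[(ii)] $Z(p,c)=1$ for every choice model $p$.
\item[(iii)] $c$ is a permuted repeated selection.
\end{enumerate}
\end{theorem}

\begin{proof}
That (iii) implies (ii) is known \citep[Theorems 1 and 3]{ru}: sum over $\phi(k),\dots,\phi(1)$ in turn. Clearly (ii) implies (i). We now assume (i) and prove (iii).

For a nonempty interval $I=[a,b]$ of $[n]$, define the {\it tier} of $x$ to be $t_I(x)=a$ if $x\in I$ and $t_I(x)=x$ otherwise. Let $p_I$ choose uniformly among the offered alternatives of smallest tier. Taking $\mu=-Mt_I$ with $M\to\infty$ shows that $p_I$ is a limit of members of $\mathcal M$. Since $Z$ is continuous in $p$,
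\begin{equation}
\tfrac34<Z(p_I,c)<\tfrac n{n-1}\le2\qquad\text{for every interval }I.
\label{eq:window}
\end{equation}

{\it Ordering the classes.} When $|I|=1$ the model is deterministic, and $Z(p_I,c)$ counts the $G_\Lambda$-orbits of linear extensions of the template $H$. By \eqref{eq:window} there is exactly one orbit, so $H$ is acyclic. No arc joins two positions of one class, since by symmetry the reverse arc would also be present.

Any two positions $u,v$ in different classes are joined by a path in one direction. Otherwise, listing first all their ancestors, then $u$ and $v$ in either order, and then the rest would give linear extensions in two different orbits. By symmetry, the direction of the path depends only on the two classes. We may therefore number the positions so that the classes are intervals, and a nontrivial path leads from $u$ to $v$ exactly when $u$ lies in an earlier class than $v$.

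{\it A formula for $Z(p_I,c)$.} We have $w_{p_I}(\phi H)>0$ exactly when $t_I\circ\phi$ does not decrease along arcs, that is, from earlier classes to later ones. Sorting within classes, each coset of positive weight has a representative for which $t_I\circ\phi$ is nondecreasing and hence equal to $t_I$. These representatives are the $\phi$ that fix every point outside $I$. For them, a choice $(i,S)\in H$ contributes $1/|S\cap I|$ if $i\in I$, and $1$ otherwise. Counting cosets gives
\begin{equation}
Z(p_I,c)=\frac{|I|!}{\prod_{C\in\Lambda}|C\cap I|!}\ \prod_{(i,S)\in H:\ i\in I}\frac1{|S\cap I|}.
\label{eq:interval}
\end{equation}

{\it The format.} Suppose that $s$ and $s+1$ lie in different classes, and let $h$ be the number of choices with head $s$ that contain $s+1$. For $I=\{s,s+1\}$, formula \eqref{eq:interval} gives $2^{1-h}$, so $h=1$. If $s-1$ were in the class of $s$, then by symmetry $I=\{s-1,s,s+1\}$ would give $3\cdot\frac12\cdot\frac12$, contradicting \eqref{eq:window}. So every class but the last is a singleton. The format is therefore top-$k$, with $k\ge1$ because $H$ is nonempty, and no position after $k$ is a head.

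{\it The choices.} We claim that for $a\le k$ and $a<b\le n$, exactly one choice with head $a$ meets $[a+1,b]$, and that its choice set contains $[a,b]$. We induct on $b-a$; the case $b=a+1$ is the statement $h=1$ above.

Let $I=[a,b]$ have size $m\ge3$. By the claim for $[a,b-1]$, one choice with head $a$ contains $[a,b-1]$, and so meets $I$ in $m'\in\{m-1,m\}$ points. The other choices with head $a$ meet $I$ in $\{a\}$ or in $\{a,b\}$; say $t$ of them do the latter. By the claim for $[i,b]$, each head $i$ with $a<i\le\min(k,b)$ contributes $1/(b-i+1)$ to \eqref{eq:interval}, trivially so when $i=b$. The multinomial coefficient in \eqref{eq:interval} is $\prod_{i=a}^{\min(k,b)}(b-i+1)$. Hence
\[
Z(p_I,c)=\frac{m}{2^t\,m'}.
\]
If $t\ge1$, this is at most $m/(2m-2)\le3/4$. If $t=0$ and $m'=m-1$, it is at least $n/(n-1)$. Thus $t=0$ and $m'=m$, which proves the claim. Taking $b=n$ gives $H=RS_k$.
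\end{proof}

The theorem carries over to every family that contains MNL, such as the PCMC and CDM families studied by \citet{ru}. It also shows that a single generic MNL model is enough to detect repeated selection.

\begin{corollary}
If a label-invariant $c$ is not a permuted repeated selection, then $Z(p_\gamma,c)\ne1$ for almost every $\gamma$.
\end{corollary}

\begin{proof}
$Z(p_\gamma,c)-1$ is a rational function of $\gamma$, and by Theorem~\ref{thm:unit} it is not identically zero.
\end{proof}

\subsection{Sharpness of the thresholds}

Each threshold is attained by altering a single choice of repeated selection.

\begin{proposition}
\label{prop:sharp}
For every $n\ge3$ there are label-invariant representations $c_-$ and $c_+$ of complete rankings, neither a permuted repeated selection, such that for all $\gamma$,
\[
\tfrac34\le Z(p_\gamma,c_-)\le1\le Z(p_\gamma,c_+)\le\tfrac n{n-1}.
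\]
\end{proposition}

\begin{proof}
For $c_-$, replace the choice with head $n-2$ in $RS_{n-1}$ by $(n-2,\{n-2,n-1\})$ and $(n-2,\{n-2,n\})$. Then $Z$ is an average, over the outcomes of the first $n-3$ choices, of the probability that independent pairwise comparisons of the last three alternatives are transitive. If their parameters are $x,y,z$, that probability is $1-2xyz/((x+y)(y+z)(z+x))$, which lies in $[3/4,1]$ by the AM-GM inequality.

For $c_+$, replace $(1,[n])$ by $(1,[n-1])$. Scale $\gamma$ so that $\gamma(U)=1$. Then $Z=\sum_ir_i$, where $(1-\gamma_i)r_i$ is the Plackett-Luce probability that $i$ is last. In particular $\sum_i(1-\gamma_i)r_i=1$, so $Z\ge1$. Explicitly,
\[
r_i=\frac{\prod_j\gamma_j}{\gamma_i(1-\gamma_i)}\sum_{\phi:\ \phi(n)=i}\ \prod_{t=2}^{n-1}\frac1{\gamma(\phi([t,n]))}.
\]
Suppose $\gamma_i\ge\gamma_j$. Exchanging $i$ and $j$ in a ranking that ends with $i$ does not increase any $\gamma(\phi([t,n]))$. Also $\gamma_i(1-\gamma_i)-\gamma_j(1-\gamma_j)=(\gamma_i-\gamma_j)(1-\gamma_i-\gamma_j)\ge0$. Hence $r_i\le r_j$. Chebyshev's sum inequality now gives $1=\sum_i(1-\gamma_i)r_i\ge\frac{n-1}nZ$.
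\end{proof}

\subsection{The Mallows family}

The Mallows distribution arises from repeated selection with the choice model $p(i,S)\propto q^{\rho}$, where $q>0$ and $\rho$ counts the members of $S$ that precede $i$ in a reference ranking \citep{fv}. This family contains the uniform model and has all the deterministic rankings as limits. Nevertheless it cannot replace $\mathcal M$ in Theorem~\ref{thm:unit}.

\begin{proposition}
\label{prop:mallows}
For $n=4$, the template $H=\{(1,\{1,2\}),(2,\{2,3\}),(2,\{2,3,4\}),(3,\{3,4\})\}$ has $Z_H(p)=1$ for every Mallows choice model $p$.
\end{proposition}

\begin{proof}
We may take the reference ranking to be the identity. Then
\[
(1+q)^3(1+q+q^2)\,Z_H(p)=\sum_\phi q^{\1[\phi(1)>\phi(2)]+2\cdot\1[\phi(2)>\phi(3)]+\1[\phi(2)>\phi(4)]+\1[\phi(3)>\phi(4)]}.
\]
Exponent $0$ occurs only for $\phi=1234$, and exponent $1$ occurs for $2134$, $3124$, $4123$ and $1243$. Reversing the order of the alternatives sends exponent $e$ to $5-e$, and there are $24$ terms. The sum is therefore $1+4q+7q^2+7q^3+4q^4+q^5=(1+q)^3(1+q+q^2)$.
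\end{proof}

\subsection{A converse for top-$k$ repeated elimination}

Top-$k$ repeated elimination has template $\{(i,[i]):2\le i\le k\}$ and normalization constant $\binom nk$ \citep[Theorem 4]{ru}. The unrestricted converse is false: for $n=6$ and $k=3$, the template $\{(1,[6])\}$ has $Z=5\cdot4=\binom63$. The converse does hold among representations that, like repeated elimination, ignore the unranked alternatives.

\begin{corollary}
Let $2\le k<n$, and let $c$ be a label-invariant representation of top-$k$ rankings whose choice sets contain only ranked alternatives. Then $Z(p_\gamma,c)=\binom nk$ for all $\gamma$ if and only if $c$ is repeated elimination up to renumbering the ranked positions.
\end{corollary}

\begin{proof}
Regard the template as one on $k$ positions, and let $f$ be its MNL normalization constant minus $1$, a symmetric function of $k$ parameters. Then $Z(p_\gamma,c)-\binom nk=\sum_{|T|=k}f(\gamma|_T)$. If this always vanishes, then $f=0$, by induction on the number of arguments different from $1$. Indeed, pad the given arguments with ones to form $\gamma$. The terms that omit an argument different from $1$ vanish by induction, and the other terms all equal the value in question. Now apply Theorem~\ref{thm:unit} with $k$ alternatives.
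\end{proof}

\section{Constant normalization}

We say that $c$, or its template, has {\it constant normalization} if $Z(p,c)$ is the same for all choice models $p$. This is exactly the condition under which the normalization can be ignored in estimation. Differentiating \eqref{eq:model} at a strictly positive $p$ gives
\[
\mathbb E_{\sigma\sim P_{c,p}}\big[\nabla\log w_p(c(\sigma))\big]=\nabla\log Z(p,c),
\]
so the score of the choice data has mean zero at every such $p$ if and only if $Z$ is constant. Evaluating $Z$ at the uniform model and at a deterministic ranking gives a first constraint.

\begin{observation}
\label{obs}
If a label-invariant $c$ has constant normalization, then the constant is a positive integer and the template is acyclic.
\end{observation}

\subsection{Partial (top-$k$) rankings}

When at least two alternatives are unranked, allowing an arbitrary constant yields nothing new.

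\begin{theorem}
\label{thm:topk}
Let $1\le k\le n-2$, and let $c$ be a label-invariant representation of top-$k$ rankings in which every ranked alternative is chosen at least once. Then $c$ has constant normalization if and only if it is a permuted repeated selection.
\end{theorem}

The proof is in Appendix~\ref{app:topk}. Repeated elimination shows that the hypothesis on ranked alternatives cannot be dropped, and the next theorem shows the same for the hypothesis $k\le n-2$.

\subsection{Complete rankings and nested selection}

\begin{definition}
A template is {\bf sequential} if one position, its {\bf leftover}, is not a head, and every other position is the head of exactly one choice. We include the empty template $\bullet$ on a single position.
\end{definition}

Let $K$ and $L$ be sequential templates. We form $K^+$ by adding a new position to $K$ and choosing it from the set of all positions. We form $K*L$ by taking one copy of $K$ for each position of $L$, and imposing the choices of $L$ on the leftovers of these disjoint copies. Both results are sequential.

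\begin{definition}
A {\bf nested selection} is a template obtained from $\bullet$ by the operations $K\mapsto K^+$ and $(K,L)\mapsto K*L$, with its positions numbered in any way.
\end{definition}

The first operation alone produces the permuted repeated selections. The example in the introduction is $\bullet^+*\bullet^+=\{(1,\{1,3\}),(2,\{2,4\}),(3,\{3,4\})\}$.

\begin{proposition}
\label{prop:nested}
Nested selections have constant normalization. If $K$ and $L$ are nested selections on $a$ and $b$ positions, then
\[
Z_{K^+}=Z_K,\qquad Z_{K*L}=\frac{(ab)!}{(a!)^b\,b!}\,Z_K^{\,b}\,Z_L .
\]
\end{proposition}

\begin{proof}
We induct, starting from $Z_\bullet=1$. For $K^+$, conditioning on the alternative $x$ in the new position gives $\sum_xp(x,U)Z_K=Z_K$. For $K*L$, a ranking consists of an unordered partition of $U$ into $b$ groups of size $a$, a placement of each group on the positions of $K$, and a placement of the $b$ leftover alternatives on the positions of $L$. Summing over the last of these gives $Z_L$, and then summing over the second gives $Z_K^b$. The remaining factor counts the partitions.
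\end{proof}

The proof also shows how to sample from $P_{c,p}$ with $n-1$ choices: for $K*L$, draw the groups uniformly at random and recurse. Our last theorem is the converse of the proposition.

\begin{theorem}
\label{thm:nested}
For every $n$, a sequential template has constant normalization if and only if it is a nested selection.
\end{theorem}

The proof and its supporting lemmas are in Appendix~\ref{app:nested}. The theorem lets us count the solutions.

\begin{corollary}
Up to renumbering positions, the number $\nu(n)$ of sequential templates on $n$ positions with constant normalization satisfies $\nu(1)=1$ and, for $n\ge2$,
\[
\nu(n)=\sum_{d\mid n,\ d\ge2}\nu(d-1)\,\nu(n/d).
\]
The sequence begins $1,1,1,2,2,4,4,7$.
\end{corollary}

\begin{proof}
The operation $*$ is associative with unit $\bullet$, so every nested selection other than $\bullet$ has the form $K^+*L$ with $K$ and $L$ nested. The copies of $K^+$ occupy exactly the choice sets whose heads are sources, and no choice of $L$ lies within one copy. So $K$ and $L$ are determined up to renumbering. Let $d$ be the number of positions of $K^+$.
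\end{proof}

\section{Conclusions}

We have shown that unit normalization characterizes repeated selection for every number of alternatives and every pattern of ties. The characterization needs only MNL models, and it is stable with optimal thresholds. Constant normalization still forces repeated selection for top-$k$ rankings with $k\le n-2$ when every ranked alternative is chosen. For sequential representations of complete rankings it leads to nested selection, which gives further ranking models that can be fit directly on choice data.

Two questions remain open. We have not classified constant normalization for arbitrary templates; such a result would contain both Theorem~\ref{thm:nested} and the theorem of \citet{zz}. Also, our proofs of Theorems~\ref{thm:topk} and~\ref{thm:nested} use general choice models, and we do not know whether MNL models suffice there.

\appendix
\section{Additional Proofs}

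This appendix proves the ``only if'' directions of Theorems~\ref{thm:topk} and~\ref{thm:nested}. The ``if'' directions follow from Theorem~\ref{thm:unit} and Proposition~\ref{prop:nested}. We identify $U$ with $V$ when convenient, and write $N>0$ for the constant value of $Z_H$.

\subsection{Proof of Theorem~\ref{thm:topk}}
\label{app:topk}

\begin{restatethm}[Restatement of Theorem~\ref{thm:topk}, necessity]
Let $1\le k\le n-2$. A label-invariant representation of top-$k$ rankings that chooses every ranked alternative and has constant normalization is a permuted repeated selection.
\end{restatethm}

We use models that pin one or two alternatives to unranked positions. They will show that the constant equals $1$, after which Theorem~\ref{thm:unit} applies.

\begin{proof}
Let $R$ be the set of unranked positions and $r=|R|\ge2$. The template $H$ is acyclic and no ranked position is a sink. By symmetry, the sinks are therefore exactly the members of $R$, and every ranked position has a path to each of them.

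Say that $p$ {\it shuns} $D\subseteq R$ if it never picks a member of $D$ when a non-member is offered. If $p$ shuns $D$ and $w_p(\phi H)>0$, then no arc leaves $\phi^{-1}(D)$. That set has at most $r$ elements, so it lies in $R$. Since $H$ is invariant under permutations of $R$,
\begin{equation}
N=\frac{r!}{(r-|D|)!}\sum_{\phi\text{ fixing }D\text{ pointwise}}w_p(\phi H)
\qquad\text{whenever $p$ shuns $D$.}
\label{eq:shun}
\end{equation}

{\it Step 1: a choice set that meets $R$ without containing it is a pair.}
Suppose $(i,S)\in H$ has $|S|\ge3$, with $z\in R\cap S$ and $z'\in R-S$. By symmetry $(i,S-z+z')\in H$. Let $p$ shun $D=\{z,z'\}$. Let it pick the smallest non-member of $D$ when $z$ is offered without $z'$, and the largest when $z'$ is offered without $z$. In a nonzero term of \eqref{eq:shun}, $\phi(i)$ would be both the smallest and the largest element of $\phi(S-z)$. So $N=0$, a contradiction.

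Call a choice {\it large} if its set contains $R$. Large choices have sizes between $r+1$ and $n$.

{\it Step 2: large choices have distinct sizes.}
Suppose that $m\ge1$ large choices have size $s+1$, so $s\ge2$. Fix $z\in R$, an alternative $x\ne z$, and $y\in[0,1]$. Let $p(\cdot,S)$ be uniform on $S-z$, except when $|S|=s+1$ and $x,z\in S$. In that case $x$ gets probability $(s-(s-1)y)/s$ and each other member of $S-z$ gets $y/s$.

Among our $m$ choices, let $h_v$ have head $v$, and let $t_v$ contain $v$ but have a different head. Group the terms of \eqref{eq:shun}, with $D=\{z\}$, according to $v=\phi^{-1}(x)$. Using Step~1, we find that
\[
\sum_{v\ne z}\big(s-(s-1)y\big)^{h_v}\,y^{t_v}
\]
does not depend on $y$. Let $J$ be the set of positions other than $z$ that lie in all $m$ choice sets. It contains $R-z$, so it is nonempty. The coefficient of $y^m$ gives $\sum_{v\in J}(1-s)^{h_v}=0$. Thus some $v\in J$ has $h_v\ge1$, and by acyclicity only one does. Hence $|J|-1=(s-1)^{h_v}\ge s-1$. All $m$ choice sets therefore equal $J+z$ and have head $v$, so $m=1$.

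{\it Step 3: every size occurs.}
Let $a$ be the number of pairs containing a given member of $R$. For $|D|=j\in\{0,1,2\}$, apply \eqref{eq:shun} to the model that shuns $D$ and is otherwise uniform:
\[
N=\frac{r!\,(n-j)!}{(r-j)!}\;2^{aj}\prod_{(i,S)\text{ large}}\frac{|S|}{|S|-j}\ \prod_{(i,S)\in H}\frac1{|S|}.
\]
Multiply the equations for $j=0$ and $j=2$, and divide by the square of the equation for $j=1$. This gives
\[
\prod_{(i,S)\text{ large}}\frac{(|S|-1)^2}{|S|(|S|-2)}=\frac r{r-1}\cdot\frac{n-1}n=\prod_{s=r+1}^n\frac{(s-1)^2}{s(s-2)}.
\]
Every factor on the right exceeds $1$, so by Step~2 each of the sizes $r+1,\dots,n$ occurs. The equation for $j=0$ now gives $N\le r!$. Thus $Z(p,c)=N/r!\le1$, and by Observation~\ref{obs} it equals $1$. Theorem~\ref{thm:unit} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nested}}
\label{app:nested}

\begin{restatethm}[Restatement of Theorem~\ref{thm:nested}, necessity]
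A sequential template with constant normalization is a nested selection.
\end{restatethm}

In outline, Lemma~\ref{lem:cone} finds a first round of choices whose sets partition the positions. Lemma~\ref{lem:crit} is an algebraic test for constancy, and Lemma~\ref{lem:decouple} uses it to give the first round a choice model of its own. Iterating splits the template into rounds with separate models (Lemma~\ref{lem:rounds}). Lemmas~\ref{lem:sym} and~\ref{lem:dich} then show that the rounds are symmetric and fit together in only two ways.

Call a set of choices {\it simple} if it is acyclic and its heads are distinct. Its choice sets are then distinct too. We write $\delta_u$ for a unit vector and $\1_S$ for an indicator vector.

\begin{lemma}
\label{lem:cone}
Let $H$ be a simple template with constant normalization. Let $S_v$ be the choice set with head $v$, or $\{v\}$ if there is none. Then the sets $S_v$, as $v$ ranges over the sources, partition $V$.
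\end{lemma}

\begin{proof}
Let $C_\phi\subseteq\R_{\ge0}^U$ be the closed cone generated by the vectors $\1_{\phi(S_v)}$, $v\in V$. By acyclicity these vectors form a unitriangular matrix in a suitable order. A change of variables gives
\[
w_{p_\gamma}(\phi H)=\prod_{v\in V}\frac{\gamma_{\phi(v)}}{\gamma(\phi(S_v))}=\Big(\prod_{i\in U}\gamma_i\Big)\int_{C_\phi}e^{-\gamma\cdot x}\,dx .
\]
With the whole orthant in place of $C_\phi$, the right side equals $1$. Sum over $\phi$. By uniqueness of the Laplace transform, almost every point of the orthant lies in exactly $N$ of the cones. The cones are closed and finite in number, so they cover the orthant, and one of them contains the all-ones vector. That vector is fixed by all permutations, so
\[
\1_V=\sum_vt_v\1_{S_v}\qquad\text{for some }t_v\ge0 .
\]
At a source $v$ this equation reads $t_v=1$. Hence the sets of the sources are pairwise disjoint.

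The uniform model gives $N=n!/\prod_u|S_u|$. Now take the model that picks one fixed alternative whenever it is offered and is otherwise uniform. That alternative must sit at a source, so $N=(n-1)!\sum_{v\text{ source}}|S_v|\big/\prod_u|S_u|$. The sizes of our disjoint sets therefore sum to $n$.
\end{proof}

We will want two choices from the same set to be able to use different models. So let $\mathcal E$ be a finite ordered set of {\it menus}. Each menu $e$ has a set $S(e)\subseteq U$ of size at least $2$, and its own variable probability vector $g_e\in\R^U$ supported on $S(e)$. A {\it direction} for $e$ is a vector supported on $S(e)$ with coordinate sum zero.

A {\it scheme} $\alpha$ assigns distinct heads $\alpha(e)\in S(e)$ to some of the menus, so that the choices $(\alpha(e),S(e))$ are acyclic. Its weight is $m_\alpha=\prod_eg_e(\alpha(e))$. The {\it ancestry} of $v\in U$ in $\alpha$ is the pair $(A,F)$, where $A$ consists of $v$ and all elements with a path to $v$, and $F$ is the set of menus with heads in $A-v$. Note that $|F|=|A|-1$, and that $\alpha$ and $A$ determine $v$. The menus with heads outside $A$ are disjoint from $A$, so they form a scheme on $U-A$, which we denote by $\alpha\setminus A$. Let $\epsilon(\alpha,A)$ be the sign of the ordering of $A$ that lists $v$ first and then the heads of the menus of $F$ in order.

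\begin{lemma}
\label{lem:crit}
Let $\alpha_t$ be finitely many schemes and $\kappa_t$ real numbers. The polynomial $P=\sum_t\kappa_tm_{\alpha_t}$ is constant if and only if, for every $(A,F)$ with $|A|\ge2$,
\[
Q_{A,F}:=\sum_{t:\ (A,F)\text{ is an ancestry in }\alpha_t}\kappa_t\,\epsilon(\alpha_t,A)\,m_{\alpha_t\setminus A}
\]
vanishes for all probability vectors $g_e$.
\end{lemma}

\begin{proof}
{\it Sufficiency.} Given a scheme $\alpha$, let $M$ be the $U\times U$ matrix whose column $M_u$ is $g_e$ if $u=\alpha(e)$, and $\delta_u$ if $u$ is not a head. It is triangular in a suitable order, so $\det M=m_\alpha$. Let $\Delta_v(y)$ be the determinant of $M$ with column $v$ replaced by $y$. Cramer's rule says that $\sum_v\Delta_v(y)M_v=(\det M)y$. Each column of $M$ sums to $1$, so $\sum_v\Delta_v(y)=0$ whenever $y$ sums to zero. When each $g_e$ moves in a direction $y_e$, the derivative of $m_\alpha$ is therefore
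\[
\sum_e\Delta_{\alpha(e)}(y_e)=-\sum_{v\in U}\ \sum_{e:\ \alpha(e)\ne v}\Delta_v(y_e),
\]
where $e$ ranges over the menus used by $\alpha$. Let $(A,F)$ be the ancestry of $v$. The columns indexed by $U-A$ vanish on $A$, so
\[
\Delta_v(y)=\epsilon(\alpha,A)\,m_{\alpha\setminus A}\,\det\big[\,y|_A,\ (g_e|_A)_{e\in F}\big].
\]
Also $y_e|_A=0$ when $\alpha(e)\notin A$. It follows that the derivative of $P$ is
\[
-\sum_{(A,F):\ |A|\ge2}Q_{A,F}\,\det\Big[\sum_{e\in F}y_e|_A,\ (g_e|_A)_{e\in F}\Big],
\]
where the sum is over the ancestries that occur. This is zero if all the $Q_{A,F}$ vanish.

{\it Necessity.} Suppose that $P$ is constant, and let $(A,F)$ be the ancestry of $v_0$ in some scheme $\alpha_0$, with $|A|\ge2$. For $e\in F$, let $u=\alpha_0(e)$, let $u'$ be the next element on a path from $u$ to $v_0$, and put $y_e=\delta_u-\delta_{u'}$. This is a direction for $e$, and the pairs $\{u,u'\}$ form a spanning tree of $A$. Differentiate $P$ once in each direction $y_e$, $e\in F$. Then evaluate at any point where $g_e$ is supported in $A$ for every menu $e$ that meets $A$. The result is zero. We show that it also equals $\pm Q_{A,F}$.

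Suppose a scheme $\alpha$ makes a nonzero contribution. Then it uses every $e\in F$ and assigns to it an endpoint of its tree edge. These heads are distinct, so they miss exactly one $v\in A$, and each tree edge is assigned its endpoint farther from $v$. Hence all of $A-v$ has paths to $v$ in $\alpha$. Moreover, by our choice of evaluation point, no menu with head outside $A$ meets $A$. So $(A,F)$ is the ancestry of $v$ in $\alpha$.

Conversely, let $(A,F)$ be the ancestry of $v$ in $\alpha$. A menu with head $v$ meets $A$ only in $v$, by acyclicity, so it contributes a factor $1$. The contribution of $m_\alpha$ is thus
\[
m_{\alpha\setminus A}\prod_{e\in F}y_e(\alpha(e))=m_{\alpha\setminus A}\,\epsilon(\alpha,A)\,\det\big[\,\delta_v|_A,\ (y_e|_A)_{e\in F}\big],
\]
where the equality again holds by triangularity. The determinant does not depend on $v$, because every $\delta_v-\delta_{v'}$ with $v,v'\in A$ lies in the span of the $y_e$. Taking $\alpha=\alpha_0$ shows that it is $\pm1$. So $Q_{A,F}=0$ at our evaluation point. Since $Q_{A,F}$ involves only menus disjoint from $A$, whose vectors were arbitrary, it vanishes everywhere.
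\end{proof}

For a set $\alpha$ of choices, write $\supp\alpha$ for the union of its choice sets.

\begin{lemma}
\label{lem:decouple}
Let $Y\subseteq U$, and let $\alpha_t$ be finitely many simple sets of choices on $U$. Suppose that $\beta_t\subseteq\alpha_t$, that the heads of $\beta_t$ are sources of $\alpha_t$, and that the choice sets of $\beta_t$ partition $\supp\alpha_t-Y$. If $\sum_t\kappa_tw_p(\alpha_t)=C$ for all choice models $p$, then
\[
\sum_t\kappa_t\,w_q(\beta_t)\,w_p(\alpha_t-\beta_t)=C\qquad\text{for all choice models }p,q.
\]
\end{lemma}

\begin{proof}
We induct on $|U|$; for $|U|\le1$ there are no choices. Regard the first sum as a combination of schemes with one menu per set. Regard the second as a combination of schemes with two menus per set, a red one for $q$ and a black one for $p$. Order the colored menus consistently with the uncolored ones, so that the signs $\epsilon$ agree.

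Fix an uncolored pair $(A,F)$ with $|A|\ge2$, and let $T$ be the set of $t$ for which it is an ancestry in $\alpha_t$. We claim that $F$ is colored in the same way for all $t\in T$. Let $(A,F)$ be the ancestry of $v$ in $\alpha_t$. Then $A\subseteq\supp\alpha_t$, and $v$ is not a source. A red set that meets $A$ has its head in $A$, and that head is a source, so the set belongs to $F$. Hence
\[
\sum_{S\in F\text{ red}}\1_{S\cap A}=\1_{A-Y}.
\]
The vectors $\1_{S\cap A}$, $S\in F$, are linearly independent by acyclicity. So this equation determines the red members of $F$, which proves the claim.

Consequently, the polynomial that Lemma~\ref{lem:crit} attaches to the colored version of $(A,F)$ is obtained from
\[
Q_{A,F}=\sum_{t\in T}\kappa_t\,\epsilon(\alpha_t,A)\,w_p(\alpha_t\setminus A)
\]
by using $q$ for the red choices. Let $Y'$ consist of the elements of $U-A$ that lie in $Y$ or in a red member of $F$. This set does not depend on $t\in T$. The red sets of $\alpha_t\setminus A$ are the red sets of $\alpha_t$ that are not in $F$. They partition $\supp(\alpha_t\setminus A)-Y'$, and their heads are still sources.

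By Lemma~\ref{lem:crit}, $Q_{A,F}$ vanishes. By the inductive hypothesis on $U-A$, so does its colored version. Lemma~\ref{lem:crit} now shows that the second sum is constant, and setting $q=p$ identifies the constant.
\end{proof}

For the remaining lemmas, $H$ is a sequential template with constant normalization and leftover $z$. By Observation~\ref{obs} it is simple.

\begin{lemma}
\label{lem:rounds}
There are a partition of $H$ into {\it rounds} $L_1,\dots,L_d$ and sets $V=V_1\supset\dots\supset V_{d+1}=\{z\}$ such that the choice sets of $L_j$ partition $V_j$ and its heads form $V_j-V_{j+1}$. Moreover,
\begin{equation}
\sum_\phi\prod_{j=1}^dw_{p_j}(\phi L_j)=N\qquad\text{for all choice models }p_1,\dots,p_d.
\label{eq:rounds}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $L_1,\dots,L_{j-1}$ have been found, that the remaining choices form a sequential template $H_j$ on $V_j$, and that
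\[
\sum_\phi\Big(\prod_{i<j}w_{p_i}(\phi L_i)\Big)w_p(\phi H_j)=N\qquad\text{for all }p_1,\dots,p_{j-1},p.
\]
This holds for $j=1$, and if $V_j=\{z\}$ we are done. Otherwise $z$ is not a source of $H_j$, since every other member of $V_j$ has a path to it.

Taking all $p_i$ uniform shows that $H_j$, viewed as a template on all of $V$, has constant normalization. Let $L_j$ consist of the choices of $H_j$ whose heads are sources of $H_j$. By Lemma~\ref{lem:cone} their sets partition $V_j$. Their heads lie in no other set of $H_j$, so $H_j-L_j$ is a sequential template on the remaining positions $V_{j+1}$. Finally, Lemma~\ref{lem:decouple} with $Y=\emptyset$, $\alpha_\phi=\phi H_j$, $\beta_\phi=\phi L_j$ and $\kappa_\phi=\prod_{i<j}w_{p_i}(\phi L_i)$ gives the displayed identity for $j+1$.
\end{proof}

We call the choice sets of a round its {\it blocks}. By taking some of the models in \eqref{eq:rounds} uniform, we may delete any rounds and still have a constant sum.

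Let $G_j$ be the group of permutations of $V$ that preserve each of $L_1,\dots,L_j$, heads included. For $j\ge1$, let $\widetilde G_j$ consist of the elements of $G_{j-1}$ that permute the blocks of $L_j$, without regard to their heads. Thus $G_j\subseteq\widetilde G_j\subseteq G_{j-1}$.

\begin{lemma}
\label{lem:sym}
For $1\le j\le d$, the group $G_j$ is transitive on $V_{j+1}$ and on the heads of $L_j$, and $\widetilde G_j$ is transitive on $V_j$.
\end{lemma}

\begin{proof}
We induct downward on $j$. Transitivity of $G_j$ on $V_{j+1}$ is trivial for $j=d$, and otherwise follows from $\widetilde G_{j+1}\subseteq G_j$. Every block of $L_j$ meets $V_{j+1}$, so $G_j$ is also transitive on these blocks, and hence on their heads.

Suppose that $\widetilde G_j$ is not transitive on $V_j$. Then it has the same two orbits there as $G_j$. So it preserves the heads of $L_j$, and $\widetilde G_j=G_j$.

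The template $K=L_1\cup\dots\cup L_j$ has constant normalization. For each $(u,S)\in K$, differentiate $Z_K$ once with respect to $p(\cdot,S)$, in the direction $\delta_u-\1_S/|S|$. The only terms that can survive come from $\phi$ that permute the choice sets of $K$. Such a $\phi$ preserves the degree of each position, meaning the number of choice sets of $K$ that contain it. The degree is $i$ for a head of $L_i$ with $i<j$, and it is $j$ on $V_j$. So the minimum degree in a block of $L_i$ is $i$, and for $i<j$ it is attained only at the head. It follows that $\phi\in\widetilde G_j=G_j$. The derivative therefore equals $|G_j|\prod_{(u,S)\in K}(1-1/|S|)>0$, which contradicts constancy.
\end{proof}

\begin{lemma}
\label{lem:dich}
For $i<j$, either every block of $L_j$ lies in a block of $L_i$, or every block of $L_i$ contains at most one member of $V_j$.
\end{lemma}

\begin{proof}
The group $\widetilde G_j$ is transitive on $V_j$ and permutes the blocks of both rounds. Hence all blocks of $L_j$ have the same size $\ell$, all nonempty intersections of a block of $L_i$ with a block of $L_j$ have the same size $r$, and all blocks of $L_i$ that meet $V_j$ meet the same number $s$ of blocks of $L_j$. If $r=\ell$, the first alternative holds. We assume $r<\ell$ and show that $r=s=1$.

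By Lemma~\ref{lem:sym}, the blocks of $L_i$ have a common size $b$. Fix $X\subseteq U$ of size $b$. In \eqref{eq:rounds}, let $p_j=p$ be arbitrary, let $p_i(\cdot,X)$ vary, and take everything else uniform. The sum is affine in $p_i(\cdot,X)$ and constant, so
\[
\Phi(x)=\sum_{(u,B)\in L_i}\ \sum_{\phi:\ \phi(B)=X,\ \phi(u)=x}w_p(\phi L_j)
\]
is the same for all $x\in X$.

Fix $a\in[0,1]$. For $D\subseteq U$, define a model $p^D$ as follows. From a set that meets both $D$ and its complement, it picks uniformly within $D$ with probability $a$, and uniformly outside $D$ otherwise. On other sets it is uniform. Then $w_{p^D}(\phi L_j)=W(\phi^{-1}(D))$, where $W(E)=w_{p^E}(L_j)$ depends only on $E\cap V_j$.

Let $f(m)$ be the average of $W(E)$ over all $(u,B)\in L_i$ and all $m$-element sets $E\subseteq B-u$. Take $p=p^D$ with $D\subset X$ of size $m\in[1,b-1]$. Heads of $L_i$ lie outside $V_j$. So, up to a common positive factor, $\Phi(x)$ equals $f(m-1)$ for $x\in D$ and $f(m)$ for $x\in X-D$. Hence $f(0)=f(1)=\dots=f(b-1)$, which says that $W(B)/W(\emptyset)$ averages to $1$ over the blocks $B$ of $L_i$.

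Blocks that miss $V_j$ have ratio $1$, so the average over the blocks that meet $V_j$ is also $1$. If such a block $B$ contains $h=h(B)$ heads of $L_j$, then
\[
\frac{W(B)}{W(\emptyset)}=\Big(\frac{\ell a}r\Big)^h\Big(\frac{\ell(1-a)}{\ell-r}\Big)^{s-h}.
\]
The polynomials $a^h(1-a)^{s-h}$ are linearly independent, and $1=\sum_h\binom sha^h(1-a)^{s-h}$. Since $a$ was arbitrary, every value $h=0,\dots,s$ occurs among the blocks that meet $V_j$.

The group $G_j$ preserves $h(B)$ and is transitive on the heads of $L_j$, so only one positive value of $h$ can occur. Thus $s=1$. If $r\ge2$, then a block with $h=0$ and a block with $h=1$ would both meet $V_{j+1}$, contradicting the transitivity of $G_j$ on $V_{j+1}$. Thus $r=1$.
\end{proof}

What remains is purely combinatorial.

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Call a sequential template {\it regular} if it splits into rounds as in the first sentence of Lemma~\ref{lem:rounds}, each $G_j$ is transitive on $V_{j+1}$, and the conclusion of Lemma~\ref{lem:dich} holds. We have shown that $H$ is regular. We prove by induction on the number of positions that every regular template $H$ is a nested selection. On one position it is $\bullet$.

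For each $j$, the template $H_j=L_j\cup\dots\cup L_d$ on $V_j$ is regular, as we see by restricting permutations to $V_j$. If $L_1$ has a single block, then $H=H_2^+$ and we are done by induction.

Suppose that $L_1$ has at least two blocks. As long as the blocks of later rounds lie within blocks of $L_1$, every block of $L_1$ retains a position that has not been chosen. Only one position remains at the end, so there is a first round $L_j$ whose blocks do not all lie within blocks of $L_1$. Every block of $L_1$ meets $V_j$, and by the conclusion of Lemma~\ref{lem:dich} it does so in exactly one position.

The rounds $L_1,\dots,L_{j-1}$ thus induce a sequential template on each block of $L_1$, and the leftovers of these templates make up $V_j$. Since $G_{j-1}$ is transitive on $V_j$, they are all copies of a single template $K$. Hence $H=K*H_j$.

The template $K$ is regular. It inherits its rounds and the conclusion of Lemma~\ref{lem:dich} by restriction. It inherits transitivity because an element of $G_i$, $i\ge1$, that maps one position of a block of $L_1$ into that block preserves the block. Both $K$ and $H_j$ have fewer positions than $H$, so both are nested selections, and therefore so is $H$.
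\end{proof}

\end{document}
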